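# A universal linear coupling method for objectives with kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal methods for convex objectives with Hölder continuous gradient go back to Nemirovski and Nesterov (1985). Nesterov later removed the need to know the Hölder parameters, and in 2017 Guminov, Gasnikov, Anikin and Gornov combined this with exact line search. Their guarantee falls to the non-smooth order $\varepsilon^{-2}$ as soon as the objective has one kink. We construct a line search method that also adapts to kinks. Suppose that at every point the objective is Hölder smooth, with exponent $\nu$ and constant $M$, in all but $m$ directions, which are unknown and may change from point to point. A maximum of $m$ smooth functions is an example. Without knowing $m,\nu,M$, the distance $R$ to a solution or the local Lipschitz constant $G$, the method reaches accuracy $\varepsilon$ in
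$$O\Big(\big(m^\nu MR^{1+\nu}/\varepsilon\big)^{\frac{2}{1+3\nu}}+m\ln(2+GR/\varepsilon)\Big)$$
line searches. The case $m=1$ gives the earlier bound up to a constant factor. We prove matching lower bounds for deterministic methods. In particular, $m$ smooth pieces cost a factor $\sqrt m$ in the leading term, not $m$.

**Keywords:** convex optimization; universal methods; piecewise smooth functions; line search; oracle complexity

## 1 Introduction

Hölder continuity of the gradient, with an exponent $\nu\in[0,1]$, places smooth and non-smooth convex problems on one scale. Optimal methods for this scale were found in [13], and the universal method of [15] attains their rates without knowing $\nu$. Guminov, Gasnikov, Anikin and Gornov [6] used linear coupling [1] to obtain a universal method with exact line search.

Later work produced other universal methods with low-dimensional searches [4, 16], improved the constants [21], and added adaptation to the growth of the objective [9, 10]. In all these results, smoothness is measured in the worst direction. For the maximum of two smooth functions, and without growth assumptions, they guarantee only the order $\varepsilon^{-2}$.

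Faster rates for such functions are known in several settings. If all $m$ pieces are available separately, the methods of [13] keep the smooth rate at the cost of $m$ gradients per iteration. For black-box access there are local results [3, 8]. There are also global results for the bundle-level methods of Zhang and Sra [20] and, with acceleration, of Lin and Zhang [12]. These treat piecewise smooth functions with quadratic growth. Their class is defined differently from ours, but both contain the maxima of smooth convex functions. The global bounds we know for such maxima are at least linear in $m$.

Our aim is a line search method that is universal in both $\nu$ and $m$, with optimal dependence on each. The optimal factor turns out to be $m^{2\nu/(1+3\nu)}\le\sqrt m$.

Several ingredients are borrowed:

- Coupling two sequences by a line search is taken from [16], and space dilation is due to Shor [18].
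- Our mirror step regularizes the method of inscribed ellipsoids [19]. Related hybrid and dimension-adaptive cutting-plane methods appear in [5, 17, 22], and [22] also bounds the cost of cuts by a regularized determinant.
- The multiplicative update of weights follows [2].
- Splitting the space into smooth and non-smooth directions is the idea of $\mathcal{VU}$-theory [11].

The main new device is to start each line search from an adaptively weighted mean of earlier points, one for each dyadic time scale. This keeps most subgradients close to a hierarchy of low-dimensional subspaces, which the method never has to find.

The rest of this section defines the problem class and recalls the theorem of [6]. **Section 2** presents the method and proves its convergence. **Section 3** implements the line search with an ordinary subgradient oracle. **Section 4** proves the lower bounds.

### 1.1 Preliminaries

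We minimize a convex function $f:\mathbb R^n\to\mathbb R$ that has a minimizer $x^*$. Put $f^*=f(x^*)$ and $R=\|x_0-x^*\|$, where the norm is Euclidean. Let $G$ be a Lipschitz constant of $f$ on the ball of radius $2R$ around $x^*$, and let
$$\Lambda=\ln(2+GR/\varepsilon).$$
For a positive definite matrix $\Sigma$ we write $\|a\|_\Sigma=\langle\Sigma a,a\rangle^{1/2}$.

**Definition 1.** Let $m\ge1$ be an integer, $\nu\in[0,1]$ and $M\ge0$. The function $f$ is *$(m,\nu,M)$-smooth* if for every $y$ there is a subspace $V_y$ of dimension at most $m$ such that
$$f(y+h)\le f(y)+M\|h\|^{1+\nu}\qquad\text{for all }h\perp V_y.$$

If $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu$ for all $x,y$, the definition holds with $m=1$ and $V_y$ spanned by $\nabla f(y)$.

More generally, let $f=\Psi(f_1,\dots,f_m)$, where each $f_i$ satisfies this Hölder condition and $\Psi$ is 1-Lipschitz in the $\ell_\infty$-norm. Then the definition holds with $V_y=\operatorname{span}\{\nabla f_i(y)\}$. This covers the maximum and all its log-sum-exp smoothings. After rescaling, it also covers exact penalty functions with $m-1$ smooth constraints.

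The definition is used only through the following lemma.

**Lemma 1.1.** *Let $f$ be $(m,\nu,M)$-smooth, and let $\ell\le f$ be affine with gradient $g$. For all $y$ and all $\tau>0$,*
$$\operatorname{dist}(g,V_y)\le\frac{f(y)-\ell(y)}{\tau}+M\tau^\nu.$$

**Proof.** If $h\perp V_y$ and $\|h\|\le\tau$, then $\ell(y)+\langle g,h\rangle\le f(y+h)\le f(y)+M\tau^{1+\nu}$. Maximize over $h$. ∎

**Definition 2.** A *line search of accuracy $\delta\ge0$* on a segment returns a point $x$ of the segment, the value $f(x)$, and an affine function $\ell\le f$ such that $\ell\ge f(x)-\delta$ on the segment.

For differentiable $f$, an exact minimizer and the tangent plane at it give $\delta=0$. This costs one exact search and one gradient, the operations used in [6]. For non-differentiable $f$, one takes a subgradient that certifies the minimum on the segment, or uses the bisection of Section 3.

### 1.2 Universal linear coupling

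Our benchmark is the method ULCM of [6]. It couples a mirror descent step with a steepest descent step.

**Theorem 1.2** ([6, Theorem 2.4]). *Let $f$ be convex and differentiable, and let $M_\nu$ be the Hölder constant of $\nabla f$ with exponent $\nu$. If its initial smoothness estimate is small enough, ULCM reaches accuracy $\varepsilon$ in at most*
$$\inf_{\nu\in[0,1]}\Big[\frac{1-\nu}{1+\nu}\Big]^{\frac{1-\nu}{1+3\nu}}\Big[\frac{2^{(3+5\nu)/2}M_\nu}{\varepsilon}\Big]^{\frac2{1+3\nu}}\Big[\frac{R^2}2\Big]^{\frac{1+\nu}{1+3\nu}}$$
*iterations.*

## 2 Anchored Linear Coupling Method

The mirror step works in $\mathbb R^{n+1}$. The extra coordinate lets the method find the scale of $x^*-x_0$.

Let $Q\subset\mathbb R^{n+1}$ be a polyhedron with non-empty interior, and let $c\in\mathbb R^{n+1}$. A pair $(u,\Sigma)$ with $\Sigma\succ0$ is *feasible* if the ellipsoid $\{u+\Sigma^{1/2}v:\|v\|\le1\}$ lies in $Q$. Equivalently, $\langle a,u\rangle+\|a\|_\Sigma\le\beta$ for every inequality $\langle a,\cdot\rangle\le\beta$ defining $Q$. Put
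$$\Phi(u,\Sigma)=\langle c,u\rangle+\tfrac12\|u\|^2+\tfrac12\big(\operatorname{tr}\Sigma-\ln\det\Sigma-n-1\big).$$
In the variables $(u,\Sigma^{1/2})$ the feasible set is convex, and $\Phi$ is strictly convex with compact sublevel sets. So $\Phi$ has a unique feasible minimizer.

Write $k_j=2^j\lfloor k/2^j\rfloor$. In the algorithm, $j$ ranges over the integers $0\le j\le\log_2T$. We call $y_{k_j}$ the *anchor* of scale $j$.

> **Algorithm ALCM**$(f,x_0,\varepsilon,T)$
>
> Take $f'(x_0)\in\partial f(x_0)$, and return $x_0$ if it is zero. Set $r=\varepsilon/\|f'(x_0)\|$ and $\delta=\varepsilon/(2T)$.
>
> Set $k=0$, $y_0=x_0$, $F_0=f(x_0)$, all $\pi_j=1$, $B=I_n$, $c=0$ and $Q=\{(\zeta,t)\in\mathbb R^n\times\mathbb R:t\ge0\}$.
>
> Repeat $T$ times:
>
> 1. Find the feasible minimizer $(u,\Sigma)$ of $\Phi$. Write $u=(\zeta,t)$ and put $z=x_0+r\zeta/t$.
> 2. Put $b_j=F_{k_j}-f(y_k)+\delta$. Let $\bar y$ be the mean of the anchors $y_{k_j}$ with weights proportional to $\pi_j/b_j$.
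> 3. Run a line search of accuracy $\delta$ on $[\bar y,z]$, obtaining $x$ and $\ell$. Put $g=\nabla\ell$. If $g=0$, return $x$.
> 4. Put $\mu=\|g\|_{B^{-1}}$ and $a=\mu^{-1}\big(g,\ \langle g,x_0-z\rangle/r\big)$.
> 5. If $\|a\|_\Sigma>2$, make a *cut*: $Q\gets Q\cap\{v:\langle a,v\rangle\le1\}$.
> 6. Otherwise, make a *mirror step*:
>    - $c\gets c+a/50$ and $B\gets B+gg^T/\mu^2$;
>    - $\pi_j\gets\pi_j(1+\omega_j)$, where $\omega_j=\big(f(y_{k_j})-\ell(y_{k_j})\big)/b_j$;
>    - $F_{k+1}=\frac12\big(F_k+f(y_k)\big)$, and $y_{k+1}$ is the better of $y_k$ and $x$;
>    - $k\gets k+1$.
>
> Return the best point among $x_0$ and all the points $x$.

The algorithm is well defined. The set $Q$ always contains a half-ball around the origin, and $t>0$ because the ellipsoid lies in $\{t\ge0\}$. The sequence $F_k$ is non-increasing and $F_k\ge f(y_k)$, so $b_j\ge b_0\ge\delta$. If $g=0$, then $f(x)\le f^*+\delta$. Note also that $\langle a,u\rangle=0$.

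We first show that a nearly optimal ellipsoid is close to the optimal one.

**Lemma 2.1.** *Let $(u,\Sigma)$ be the feasible minimizer of $\Phi$, let $(u+d,\Sigma')$ be feasible, and put $\kappa=\Phi(u+d,\Sigma')-\Phi(u,\Sigma)$. Then*
$$\|d\|_{\Sigma^{-1}}\le\max\{\tfrac14,25\kappa\}.$$
*If $\kappa\le\frac1{100}$, then also $\Sigma'\succeq\frac{16}{25}\Sigma$.*

**Proof.** Write $\Sigma=PP^T$ and $\Sigma'=PD^2P^T$ with $D$ positive and diagonal. Consider
$$\Sigma_1=\tfrac14P(I+D)^2P^T,\qquad\Sigma_2=PDP^T+\tfrac14dd^T.$$
Take an inequality of $Q$ with normal $a$, and let $s,s'$ be its slacks at $u$ and $u+d$. Then $s\ge\|P^Ta\|$ and $s'\ge\|DP^Ta\|$, so
$$\|a\|_{\Sigma_1}\le\frac{s+s'}2,\qquad\|a\|^2_{\Sigma_2}\le ss'+\frac{(s-s')^2}4=\Big(\frac{s+s'}2\Big)^2.$$
Thus both pairs $(u+d/2,\Sigma_i)$ are feasible.

We have $\Sigma_i\preceq\frac12(\Sigma+\Sigma')+\frac14dd^T$ and $\|u+d/2\|^2+\frac14\|d\|^2=\frac12(\|u\|^2+\|u+d\|^2)$. Hence
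$$0\le\Phi(u+d/2,\Sigma_i)-\Phi(u,\Sigma)\le\frac\kappa2-\frac12\ln\frac{\det\Sigma_i}{\det(PDP^T)}.$$
For $i=1,2$ this gives
$$\prod_j\Big(1+\frac{(1-D_{jj})^2}{4D_{jj}}\Big)\le e^\kappa,\qquad1+\tfrac14\|P^{-1}d\|^2_{D^{-1}}\le e^\kappa.$$

Suppose $\kappa\le\frac1{100}$, so that $e^\kappa<\frac{81}{80}$. The first inequality gives $\frac45\le D_{jj}\le\frac54$, and so $\Sigma'\succeq\frac{16}{25}\Sigma$. The second then gives $\|d\|^2_{\Sigma^{-1}}=\|P^{-1}d\|^2\le\frac54\cdot\frac1{20}=\frac1{16}$.

If $\kappa>\frac1{100}$, move from the minimizer towards the other pair by the fraction $1/(100\kappa)$, in the variables $(u,\Sigma^{1/2})$. By convexity the previous case applies to the resulting pair, and it gives $\|d\|_{\Sigma^{-1}}\le25\kappa$. ∎

### 2.1 Comparison with ULCM

Both methods combine a point with a good objective value and a point produced by a mirror step. ULCM then takes a steepest descent step, which converts a large gradient into a large decrease of $f$. At a kink no such conversion is possible. ALCM has no gradient step. It uses the line search for the coupling itself and discounts recurring large directions through the metric $B$.

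The price is arithmetic. Step 1 is a convex program with a matrix variable, whereas an iteration of ULCM needs only vector operations. Step 1 makes no calls to $f$.

### 2.2 Convergence Analysis

The three lemmas of this subsection assume that the method has not succeeded:
$$f(x_0)>f^*+\varepsilon,\quad\text{and}\quad f(x)>f^*+\varepsilon\ \text{ for every point }x\text{ found in step 3}.\tag{1}$$
Since $f(x_0)-f^*\le\|f'(x_0)\|R\le GR$, this implies $r<R$, $\Lambda>1$ and $\ln(R/r)\le\Lambda$.

For each line search put $\Delta=\ell(z)-\ell(x^*)$. Since $\ell(z)\ge f(x)-\delta$ and $\delta\le\varepsilon/2$,
$$\Delta\ge\tfrac12\big(f(x)-f^*\big)>\frac\varepsilon2,\qquad f^*-\ell(x^*)\le\Delta.\tag{2}$$
We write $\ell_k,g_k,\mu_k,\Delta_k,b_{j,k},\omega_{j,k}$ for the quantities of the mirror step that produces $y_{k+1}$. We also put $X_k=2\Delta_k/\varepsilon>1$.

**Lemma 2.2.** *Assume (1). Whenever $k$ mirror steps and $k'$ cuts have been made, $k'\le36k+300\Lambda$. If $k\ge\Lambda$, then also*
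$$\sum_{i<k}\frac{\Delta_i}{\mu_i}\le170R\sqrt k.$$

**Proof.** We follow the minimum of $\Phi$. Initially it is non-negative.

A cut raises it by at least $\frac1{100}$. Otherwise, by Lemma 2.1 and $\langle a,u\rangle=0$, the new minimizer $(u+d,\Sigma')$ would satisfy
$$\langle a,u+d\rangle+\|a\|_{\Sigma'}\ge\big(\tfrac45-\tfrac14\big)\|a\|_\Sigma>1,$$
which violates the new inequality.

A mirror step lowers it by at most $\frac1{100}$. Indeed, at a feasible pair with excess $\kappa$, the added term is
$$\tfrac1{50}\langle a,d\rangle\ge-\tfrac1{25}\|d\|_{\Sigma^{-1}}\ge-\max\{\tfrac1{100},\kappa\}.$$
Therefore $\min\Phi\ge(k'-k)/100$.

Now put $u^*=(x^*-x_0,r)$. Then $\|u^*\|^2\le2R^2$, and $\langle a,u^*\rangle=-\Delta/\mu<0$ for every vector $a$ formed in step 4. For $s>0$ and the current $B$, let
$$\Sigma^*=\begin{pmatrix}B^{-1}&0\\0&0\end{pmatrix}+s^2u^*u^{*T}.$$
Since $B$ only increases, every cut satisfies $\|a\|_{\Sigma^*}\le1+s|\langle a,u^*\rangle|$. For the inequality $t\ge0$, the feasibility condition reads $-sr+sr\le0$. So $(su^*,\Sigma^*)$ is feasible.

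Each mirror step doubles $\det B$, so $\det\Sigma^*=s^2r^22^{-k}$. Also $\operatorname{tr}\Sigma^*\le n+2s^2R^2$. Evaluating $\Phi$ at this pair gives
$$\frac{k'-k}{100}+\frac s{50}\sum_{i<k}\frac{\Delta_i}{\mu_i}\le2s^2R^2+\frac k2\ln2-\ln(sr).$$
The choices $s=1/R$ and $s=\sqrt k/R$ give the two claims. ∎

The next lemma shows that, on average, the minorants $\ell_k$ are accurate at the anchors of every scale.

**Lemma 2.3.** *Assume (1). After $N$ mirror steps, for every $j$,*
$$\sum_{k<N}\ln(1+\omega_{j,k})\le N\ln4+2\ln(2T)+\Lambda.$$

**Proof.** Put $\gamma_k=f(y_k)-f(y_{k+1})\ge0$. The line search gives $\ell_k(\bar y)\ge f(y_{k+1})-\delta$. Since $\ell_k$ is affine and $f(y_{k_j})\le F_{k_j}$, the weights before the update satisfy
$$\sum_j\pi_j\omega_{j,k}\le\sum_j\frac{\pi_j}{b_{j,k}}\big(f(y_{k_j})-f(y_{k+1})+\delta\big)\le\Big(1+\frac{\gamma_k}{b_{0,k}}\Big)\sum_j\pi_j.$$
The update of $F_k$ gives $b_{0,k+1}\ge\frac12b_{0,k}+\gamma_k$. So the step multiplies $\sum_j\pi_j$ by at most
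$$2+\gamma_k/b_{0,k}\le4b_{0,k+1}/b_{0,k}.$$
The initial sum is at most $2T$, and $b_{0,N}/b_{0,0}\le1+GR/\delta\le2Te^\Lambda$. The final weight $\pi_j=\prod_{k<N}(1+\omega_{j,k})$ is therefore at most $4^N(2T)^2e^\Lambda$. ∎

It remains to bound the numbers $b_{j,k}$, outside the rare periods in which the objective drops abruptly.

**Lemma 2.4.** *Assume (1). Let $J$ be a power of two, let $q\ge0$ be an integer, and suppose that $N=J4^q$ mirror steps have been made. There is a set $\mathcal C\subset\{0,\dots,N-1\}$, missing at most $5\Lambda+3\sqrt{\Lambda JN}$ indices, such that*
$$\sum_{k\in\mathcal C}\frac{b_{j,k}}{\varepsilon X_k^2}\le73\cdot2^j\qquad\text{whenever }2^j\le J2^q.$$

**Proof.** Put $Z_k=(F_k-f^*)/\varepsilon$. This sequence is non-increasing and lies in $(1,e^\Lambda]$.

First discard each $k$ with $f(y_{k+1})-f^*<\varepsilon Z_{k+1}/2$. For such $k\le N-2$ we have $Z_{k+2}<\frac34Z_{k+1}$. So at most $1+\Lambda/\ln\frac43\le5\Lambda$ indices are discarded. By (2), the others satisfy $X_k\ge Z_{k+1}/2$.

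Next split $\{0,\dots,N-1\}$ into blocks $[s,s')$ of length $J2^q=\sqrt{JN}$, and discard each block with $Z_s>2Z_{s'}^{3/2}$. For such a block $\ln(4Z_s)>\frac32\ln(4Z_{s'})$. So their number is at most $\ln(1+\Lambda)/\ln\frac32\le3\sqrt\Lambda$.

Let $\mathcal C$ be the set that remains, and let $k\in\mathcal C$ lie in the block $[s,s')$. Then $[k_j,k_j+2^j)\subset[s,s')$ and
$$X_k^2\ge\tfrac14Z_{s'}^2\ge\tfrac14(Z_s/2)^{4/3}\ge\tfrac1{12}Z_{k_j}^{4/3}.$$
Since $f(y_k)=2F_{k+1}-F_k$, we also have $b_{j,k}\le2(F_{k_j}-F_{k_j+2^j})+\delta$. Hence
$$\frac{b_{j,k}}{\varepsilon X_k^2}\le24\int_{Z_{k_j+2^j}}^{Z_{k_j}}Z^{-4/3}\,dZ+\frac1{2T}.$$
Each interval of integration occurs for at most $2^j$ indices, distinct intervals do not overlap, and $\int_1^\infty Z^{-4/3}dZ=3$. Summing over $k$ proves the claim. ∎

We can now prove the main result.

**Theorem 2.5.** *There is an absolute constant $C$ with the following property. If $f$ is convex and $(m,\nu,M)$-smooth, and*
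$$T\ge C\left[\Big(\frac{m^\nu MR^{1+\nu}}{\varepsilon}\Big)^{\frac2{1+3\nu}}+m\ln\Big(2+\frac{GR}\varepsilon\Big)\right],\tag{3}$$
*then ALCM$(f,x_0,\varepsilon,T)$ returns a point $x$ with $f(x)-f^*\le\varepsilon$, using at most $T$ line searches. The method does not depend on $(m,\nu,M)$, so any admissible triple may be used in (3).*

**Proof.** Suppose the method fails, so that (1) holds. Step 4 below fixes an absolute constant $A\ge1$, independently of $C$. We take $C$ large enough in terms of $A$.

*Step 1: the time scales.* By Lemma 2.2 and (3), at least $T/40$ mirror steps are made. Let $J=2^{j_0}$ be the least power of two with $J\ge Am$. Let $q\ge0$ be the largest integer with $N:=J4^q\le T/40$. Then $J\le2Am$ and $N>T/160$.

For large $C$ we have $N\ge\Lambda$, the bound in Lemma 2.3 is at most $2N$, and the set $\mathcal C$ of Lemma 2.4 has at least $3N/4$ elements.

*Step 2: good indices.* Put $\xi_{j,k}=Nb_{j,k}/(2^j\varepsilon X_k^2)$ for $k\in\mathcal C$, and $\xi_{j,k}=0$ otherwise. For $j\le j_0+q$, Lemma 2.4 and Jensen's inequality bound the mean of $\ln(1+\xi_{j,k})$ over $k<N$ by $\ln74$. So the non-negative numbers
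$$S_k=\sum_{i=0}^q2^{-i/2}\big[\ln(1+\omega_{j_0+i,k})+\ln(1+\xi_{j_0+i,k})\big]$$
have mean at most $(2+\ln74)/(1-2^{-1/2})<22$.

Call $k\in\mathcal C$ *good* if
$$S_k\le180\qquad\text{and}\qquad\frac{\Delta_k}{\mu_k}\le\frac{1360R}{\sqrt N}.$$
By Markov's inequality and Lemma 2.2, each condition excludes at most $N/8$ indices. So at least $N/2$ indices are good.

*Step 3: good subgradients lie near nested subspaces.* Put $w_{i,k}=y_{k_{j_0+i}}$ for $0\le i\le q$, and $w_{q+1,k}=x^*$. With $K=181$, every good $k$ satisfies
$$\frac{N\big(f(w_{i,k})-\ell_k(w_{i,k})\big)}{J\varepsilon X_k^2}\le\exp(K2^{i/2}),\qquad0\le i\le q+1.\tag{4}$$
For $i\le q$, the left side equals $2^i\omega_{j_0+i,k}\,\xi_{j_0+i,k}$, and we use $S_k\le180$ and $i\ln2\le2^{i/2}$. For $i=q+1$, it is at most $N/J=4^q$ by (2).

Put $v_k=g_k/\mu_k$, $C_1=2720$ and $\tau_0=8C_1e^KJR/N^{3/2}$. Apply Lemma 1.1 with $\tau=\tau_0X_k$. For good $k$ we have $1/\mu_k\le C_1R/(\varepsilon X_k\sqrt N)$, and $X_k^{\nu-1}\le1$. Therefore
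$$\operatorname{dist}(v_k,V_{w_{i,k}})\le\frac{C_1R}{\sqrt N}\cdot\frac{f(w_{i,k})-\ell_k(w_{i,k})}{\tau_0\varepsilon X_k^2}+\frac{C_1RM\tau_0^\nu}{\varepsilon\sqrt N}.$$
By (4), the first term is at most $\frac18\exp\big(K(2^{i/2}-1)\big)$. By (3), the second is at most
$$8C_1^2e^K\frac{J^\nu MR^{1+\nu}}{\varepsilon N^{(1+3\nu)/2}}\le16AC_1^2e^K\sqrt{160/C}\le\frac18.$$
Thus
$$\operatorname{dist}(v_k,V_{w_{i,k}})\le\rho_i:=\tfrac14\exp\big(K(2^{i/2}-1)\big).\tag{5}$$

We also need a crude bound on $\|v_k\|$. Evaluating $\ell_k\le f$ at $x^*+Rg_k/\|g_k\|$ and using (2) gives $R\|g_k\|\le GR+\Delta_k$. So for good $k$,
$$\|v_k\|\le C_1e^\Lambda/\sqrt N.\tag{6}$$

*Step 4: two bounds on a determinant.* Let $H=I+\sum_{k\text{ good}}v_kv_k^T$, and add its terms in chronological order. The partial sum preceding $v_kv_k^T$ is dominated by the matrix $B$ of that step, and $\|v_k\|_{B^{-1}}=1$. So each term at least doubles the determinant, and
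$$\ln\det H\ge\tfrac N2\ln2.\tag{7}$$

For an upper bound, put $W_{q+1}=V_{x^*}$ and $W_i=W_{i+1}+\sum_{k<N}V_{w_{i,k}}$ for $i=q,\dots,0$. For fixed $i\le q$ there are at most $N/(J2^i)$ distinct anchors $w_{i,k}$. Hence $U_i=W_i\cap W_{i+1}^\perp$ has dimension at most $N/(A2^i)$. We have an orthogonal decomposition
$$\mathbb R^n=W_0^\perp\oplus U_0\oplus\dots\oplus U_q\oplus W_{q+1}.$$
By (5), the projection of a good $v_k$ has norm at most $\rho_0=\frac14$ on $W_0^\perp$, and at most $\rho_{i+1}$ on $U_i$.

By Fischer's inequality, $\det H$ is at most the product of the determinants of its diagonal blocks. By the inequality of arithmetic and geometric means, a block $I+E$ of dimension at most $p$, with $E\succeq0$, has log-determinant at most $p\ln(1+\operatorname{tr}E/p)\le\operatorname{tr}E$. Together with (6), this gives
$$\ln\det H\le\frac N{16}+\frac NA\sum_{i=0}^\infty2^{-i}\ln\big(1+A2^i\rho_{i+1}^2\big)+m\ln\big(1+C_1^2e^{2\Lambda}\big).$$
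Since $\ln\rho_{i+1}\le K2^{(i+1)/2}$, the series is $O(1+\ln A)$ with an absolute constant. Fix $A$ so that the middle term is at most $N/16$. For large $C$ the last term is also at most $N/16$, because $N>Cm\Lambda/160$. Hence $\ln\det H\le3N/16$, which contradicts (7). ∎

Under the assumptions of Theorem 1.2 we may take $m=1$, $M=M_\nu$ and $G=M_\nu(2R)^\nu$. The right side of (3) is then $O\big(1+(M_\nu R^{1+\nu}/\varepsilon)^{2/(1+3\nu)}\big)$. So Theorem 2.5 contains the bound of [6] up to an absolute factor.

For a maximum of $m$ convex functions with $M$-Lipschitz gradients, the bound is
$$O\big(\sqrt{mMR^2/\varepsilon}+m\Lambda\big).$$
Suppose in addition that $f-f^*\ge\frac\sigma2\operatorname{dist}(\cdot,\operatorname{Argmin}f)^2$, as in [12, 20]. If the initial gap is at most $2\varepsilon$, we may take $R^2\le4\varepsilon/\sigma$. Halving the gap therefore takes $O(\sqrt{mM/\sigma}+m\Lambda)$ line searches.

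## 3 Line search

At a kink, an arbitrary subgradient need not certify the minimum on a segment. Theorem 2.5 allows the error $\delta=\varepsilon/(2T)$, and this is enough to build the required minorant from two arbitrary subgradients.

**Proposition 3.1.** *Suppose that $x_0$ is not an $\varepsilon$-solution. Let the set $\mathcal L=\{f\le f(x_0)\}$ have diameter at most $D$, and let all subgradients at its points have norm at most $G'$. Then each line search of ALCM can be performed with $O\big(\ln(2+TG'D/\varepsilon)\big)$ evaluations of $f$ and of an arbitrary subgradient. The procedure does not use $D$ or $G'$.*

**Proof.** By convexity, $\bar y\in\mathcal L$. Parametrize the segment by the distance $s\in[0,l]$ from $\bar y$. Let $\sigma(s)$ be the slope along the segment of the tangent returned at $s$.

If $l=0$ or $\sigma(0)\ge0$, return $\bar y$ and its tangent. Otherwise try $s=\min\{l,2^ir\}$ for $i=0,1,\dots$, until $\sigma(s)\ge0$ or $s=l$. If $\sigma(l)<0$, return $z$ and its tangent.

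Points with negative slope lie in $\mathcal L$, and $\varepsilon/G'\le r<R\le D$. So after $O(\ln(2+G'D/\varepsilon))$ trials we have either finished or found an interval $[s_-,s_+]$ of length at most $2D$ with $\sigma(s_-)<0\le\sigma(s_+)$.

Bisect this interval, keeping the signs, until $|\sigma(s_-)|(s_+-s_-)\le\delta$. Since $|\sigma(s_-)|\le G'$, this takes $O(\ln(2+G'D/\delta))$ steps.

Return the point $x$ at $s_-$, and the convex combination $\ell$ of the two tangents that is constant along the segment. The tangents cross within $[s_-,s_+]$, so this constant is at least $f(x)-\delta$. ∎

## 4 Lower bounds

We now allow any deterministic method that starts at $x_0=0$ and knows all the parameters. A *call* specifies a point, segment, ray or line. The oracle returns a minimizer $x$ of $f$ on that set, the value $f(x)$, and some $g\in\partial f(x)$ with $\langle g,\cdot-x\rangle\ge0$ on the set. This covers exact line searches and ordinary subgradient queries.

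The functions below are bounded from below and eventually affine along every ray, so the minimizers exist. The constructions adapt the resisting oracles of [14] and the local smoothing of [7].

**Theorem 4.1.** *Fix a deterministic method that makes $T$ calls, numbers $M,G,R>0$, and $\nu\in[0,1]$. In each case below there is a convex $G$-Lipschitz function $f$, with a minimizer of norm at most $R$, on which the output $\hat x$ has the stated error.*

*(a) If $m\le T$ and $n\ge5T+1$, then $f$ can be a maximum of $m$ convex functions whose gradients are $\nu$-Hölder with constant $M$, and*
$$f(\hat x)-f^*\ge\min\Big\{\frac{m^\nu MR^{1+\nu}}{432\,T^{(1+3\nu)/2}},\ \frac{GR}{4\sqrt T}\Big\}.$$

*(b) If $2\le m\le n$, then $f$ can depend on $m$ coordinates only, and*
$$f(\hat x)-f^*\ge\frac{3GR}{8\sqrt m}\,16^{-3T/m}.$$

*In both cases $f$ is $(m,\nu,M)$-smooth.*

**Proof.** (a) Put $p=\lfloor2T/m\rfloor+1$, so that $2T<mp\le3T$. Let $\beta=R/\sqrt{mp}$, $\eta=\beta/(4p)$ and $\chi=\eta/3$. For orthonormal vectors $v_{s,i}$, with $1\le s\le m$ and $1\le i\le p$, define
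$$H_s(x)=\max\Big\{-\beta,\ \max_i\big(\langle v_{s,i},x\rangle-i\eta\big)\Big\},\qquad f_s(x)=\min_y\Big\{H_s(y)+\frac{\|x-y\|^2}{2\chi}\Big\},$$
and let $F=\max_sf_s$.

We use the standard properties of the Moreau envelope of a 1-Lipschitz convex function. The minimizing $y$ satisfies $\|x-y\|\le\chi$ and $\nabla f_s(x)\in\partial H_s(y)$. Also $H_s-\chi/2\le f_s\le H_s$. Finally, $\nabla f_s$ is bounded by 1 and is $1/\chi$-Lipschitz, so it is $\nu$-Hölder with constant $2\chi^{-\nu}$.

The minimum of $F$ is $-\beta$. It is attained at $-\beta\sum v_{s,i}$, a point of norm $R$.

The vectors of each chain $s$ are revealed in the order $i=1,2,\dots$. Hidden vectors are kept orthogonal to the span $E$ of all revealed vectors and all sets queried so far. Two admissible choices of the hidden vectors differ by an orthogonal map fixing $E$. So they give the same values of each $f_s$ on $E$.

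Let $x\in E$, and let $v_{s,i}$ be the first hidden vector of its chain. Within distance $\chi$ of $x$, its affine piece is at least $-i\eta-\chi$. Each later piece is at most $-(i+1)\eta+\chi$ there, and so is inactive. Thus $\nabla f_s(x)$ involves no hidden vector other than $v_{s,i}$.

To answer a call, add its set to $E$, choose admissible hidden vectors, and minimize $F$ on the set. The set is at most one-dimensional, so a convex combination of at most two active gradients $\nabla f_s$ certifies the minimum. Return this answer, and reveal the first hidden vector of each chain used. The answer now lies in $E$, so it stays valid for all later choices.

After $T$ calls some vector is still hidden, since $mp>2T$. Choose all remaining vectors orthogonal to $\hat x$ as well. The whole construction needs at most $2T+1+mp\le5T+1$ dimensions, and
$$F(\hat x)-\min F\ge\beta-p\eta-\chi/2\ge\beta/2.$$
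Take $f=\min\{G,M\chi^\nu/2\}\,F$. The claim follows from $G\beta/2\ge GR/(4\sqrt T)$, from $mp\le3T$, and from
$$\frac{M\chi^\nu\beta}4\ge\frac{m^\nu MR^{1+\nu}}{48\,(mp)^{(1+3\nu)/2}}.$$

(b) Treat the output as one more call. Divide the calls into stages $l=0,\dots,S$ of at most $\lfloor m/2\rfloor$ calls each, where $S=\lfloor T/\lfloor m/2\rfloor\rfloor\le3T/m$. For $1\le j\le m$, let $p_{0,j}=0$ and $p_{l+1,j}=p_{l,j}\pm4^{-l}$, with signs to be chosen. Define
$$\phi_{l,j}(x)=4^{-l}|x_j-p_{l+1,j}|-\tfrac12 16^{-l},\qquad F=\max\Big\{0,\ \max_{l,j}\phi_{l,j}\Big\}.$$
For $l'>l$ we have $|p_{l'+1,j}-p_{l+1,j}|\le4^{-l}/3$. So the 1-Lipschitz function $F$ vanishes at the point with coordinates $p_{S+1,j}$, whose norm is at most $\frac43\sqrt m$. With $w=4^l|x_j-p_{l+1,j}|$, the same estimate gives
$$\phi_{l',j}(x)\le16^{-l}\big(\tfrac w4+\tfrac1{12}\big)\le\max\{\phi_{l,j}(x),\tfrac12 16^{-l}\}\qquad(l'>l).\tag{8}$$

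During stage $l$, call $j$ *open* if its sign in this stage is not yet fixed. For open $j$, consider the two affine functions
$$\psi_j^\pm(x)=\pm4^{-l}(x_j-p_{l,j})+\tfrac12 16^{-l}.$$
For either sign, $\phi_{l,j}\le\max\{\psi_j^+,\psi_j^-\}$. By fixing the sign, we can make either one of them a minorant of $\phi_{l,j}$.

Let $\bar F$ be the maximum of the pieces already fixed and of all $\psi_j^\pm$ with $j$ open. While some index is open, $\bar F\ge\frac12 16^{-l}$. By (8), $F\le\bar F$ for all future choices.

To answer a call, minimize $\bar F$ on its set. At most two active affine pieces certify the minimum. Suppose they are $\psi_j^+$ and $\psi_j^-$ for the same $j$. Then the minimum equals $\frac12 16^{-l}$, so both functions of every open index are active. In this case replace $\psi_j^-$ by a function of another open index whose slope along the set has the same weak sign.

Now fix at most two signs so that the certifying pieces are minorants of $F$. Since $F\le\bar F$, the answer computed for $\bar F$ is valid for $F$. At least two indices are open before every call of the stage. At its end, fix the remaining signs arbitrarily.

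Thus $F(\hat x)\ge\frac12 16^{-S}$. Take $f(x)=G\rho F(x/\rho)$ with $\rho=3R/(4\sqrt m)$. ∎

**Corollary 4.2.** *Let $m\ge2$ and $GR\ge16m\varepsilon$, and let $n$ be sufficiently large. Consider the convex, $G$-Lipschitz, $(m,\nu,M)$-smooth functions with a minimizer within distance $R$ of $x_0$. The least number of calls with which a deterministic method can guarantee accuracy $\varepsilon$ is, up to absolute constant factors,*
$$m\ln\Big(2+\frac{GR}\varepsilon\Big)+\min\Big\{\Big(\frac{m^\nu MR^{1+\nu}}\varepsilon\Big)^{\frac2{1+3\nu}},\ \Big(\frac{GR}\varepsilon\Big)^2\Big\}.$$

**Proof.** A $G$-Lipschitz function is also $(1,0,G)$-smooth. Applying Theorem 2.5 to both triples gives the upper bound.

For the lower bound, suppose that $T$ calls suffice. The assumption on $GR$ gives
$$\frac{3GR}{8\varepsilon\sqrt m}\ge\frac32\sqrt{GR/\varepsilon}\ge e^{\Lambda/2},$$
so Theorem 4.1(b) yields $T\ge m\Lambda/(6\ln16)$. In particular, $\max\{T,m\}=O(T)$. Theorem 4.1(a), applied with $\max\{T,m\}$ calls, gives the other term. ∎

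## Conclusions

One line search method can adapt both to the Hölder exponent and to the number of non-smooth directions, even when those directions change from point to point. Its bound contains that of [6] up to a constant factor, keeps the accelerated dependence on $\varepsilon$ for objectives with kinks, and is optimal for deterministic methods in the range of Corollary 4.2.

These results concern the number of oracle calls. The constant $C$ given by our proof is very large, each iteration solves an auxiliary convex program, and we have not tested the method numerically. With an ordinary subgradient oracle in place of the line search, the upper and lower bounds differ by the logarithmic factor of Proposition 3.1.
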